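# Solving Diameter-Constrained Minimum Spanning and Steiner Tree Problems Faster than 2ⁿ

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diameter-Constrained Minimum Spanning Tree Problem asks for a cheapest spanning tree in which no path has more than D edges. On a graph with n nodes, dynamic programming over node subsets solves it in about 2ⁿ steps. We show that this barrier can be broken. We give a deterministic algorithm that uses O(1.999998ⁿ) operations for every graph, every D and arbitrary real edge costs. The same bound holds for the fixed-root problem with a common hop bound, even with directed costs. For the Steiner version with nonnegative costs the bound is O(1.999999ⁿ), where n counts all nodes. The algorithms rest on a structural result: given its center, an optimal tree can be recovered from its node degrees and the order of the costs. This result also shows that the spanning tree problem is polynomially solvable when n − D is bounded. The two main algorithms use exponential space, and their interest is theoretical.

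**Keywords:** Spanning Trees, Steiner Trees, Diameter Constraints, Hop Constraints, Exact Exponential Algorithms

## 1. Introduction

Let G = (V,E) be a graph with n nodes and a cost on each edge. The Diameter-constrained Minimum Spanning Tree Problem (DMST) seeks a cheapest spanning tree whose paths all have at most D edges. Its Steiner version requires the tree to span only a given set R ⊆ V. Its rooted version limits every path from a given root to H edges. These problems model networks that must guarantee a level of delay or reliability. The DMST is easy for D ≤ 3 and NP-hard for every fixed D ≥ 4 (Garey and Johnson (1979)).

Gouveia and Magnanti (2001) made exact solution far more effective by directing the tree away from its central node or central edge. For odd D they also exploited the order of the costs: a node joined to the central edge always uses the cheaper endpoint. Their work leads to a basic question. How much of the search for an optimal tree can such structure provably eliminate?

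The known worst-case bounds come from dynamic programming. Amireddy and Digumarthi (2021) solve the Steiner version in time 3^{|R|}n^{O(1)}, in the manner of Dreyfus and Wagner (1971). Gouveia, Simonetti and Uchoa (2011) recast the DMST as a directed Steiner problem in a layered graph. On that graph, subset convolution (Björklund et al. (2007)) gives 2ⁿn^{O(1)} for small integer costs, and the tree-splitting technique of Fuchs et al. (2007) gives (2+δ)ⁿ for arbitrary costs and any δ > 0. All these methods visit every subset of the required nodes.

Some related problems have faster algorithms. The unconstrained Steiner problem does (Fomin et al. (2013)), but it becomes easy once its Steiner nodes are chosen, and ours does not. So does the k-median problem (Fomin et al. (2022)), which resembles the case H = 2. For the DMST with general D we know of no earlier bound O(cⁿ) with c < 2, even for costs in {0,1}.

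In this paper we prove such a bound. An addition or comparison of costs counts as one operation.

**Theorem 1.** *A deterministic algorithm solves the DMST, with arbitrary real costs and with D part of the input, in O(1.999998ⁿ) operations. The same holds for the rooted problem with directed costs and a common hop bound H.*

**Theorem 2.** *A deterministic algorithm solves the Steiner version, with nonnegative costs and with D part of the input, in O(1.999999ⁿ) operations, where n = |V|.*

The gain in the base is small, but it does not depend on D, on the density of the graph or on the costs. Some exponential dependence is presumably necessary. The rooted problem with H = 2 contains the minimum dominating set problem, so the Exponential Time Hypothesis excludes time 2^{o(n)} (Impagliazzo, Paturi and Zane (2001)).

The proof combines four ideas.

First, we extend the cheaper-endpoint rule to the whole tree: every node is attached to its cheapest node of greater height. It follows that the degrees determine the tree, so trees with few leaves can be enumerated. A similar phenomenon occurs for the trees in a triangulation of a root polytope (Postnikov (2009)).

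Second, nodes known to be leaves can be left out of the dynamic program. Each such node halves the number of states.

Third, a rule that predicts the parents of even a small linear number of leaves confines the dynamic program to an exponentially small fraction of its states. We need not know which predictions are right. Other restrictions of subset dynamic programs appear in Björklund et al. (2012), Cygan et al. (2014) and Nederlof (2016).

Fourth, if there are many leaves, then a short guess either reveals many of them or produces such a rule. This step follows the fingerprint method of Kleitman and Winston (1982), whose descendants Zamir (2023) has applied to exact algorithms.

Section 2 establishes the structure of optimal trees. Section 3 develops the dynamic programs as shortest path models, and Section 4 combines them to prove Theorem 1. Section 5 treats values of D close to n, and Section 6 proves Theorem 2.

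## 2. Basic Properties of Optimal Trees

### 2.1 Passing to a Single Source

The rooted problem has a root 0, a set N of other nodes, and a cost c_{uv} for making u the parent of v. A missing arc has cost +∞. A *tree on I ⊆ N* gives each v ∈ I a parent p(v) ∈ I ∪ {0}, so that following parents always leads to 0. The *depth* of v is the number of steps this takes. A tree is *feasible* if I = N and all depths are at most H. A *leaf* is a node of N without children.

A tree has diameter at most 2H exactly when some node is within H edges of every node. It has diameter at most 2H + 1 exactly when some edge has an endpoint within H edges of each node (see Handler (1973)). As in Gouveia and Magnanti (2001), the DMST with D ≥ 2 therefore reduces to at most |V|² rooted problems:

i) When D is even, try each node as the root, with H = D/2.

ii) When D is odd, try each edge {a,b}. Pay its cost, shrink it into the root, and set c_{0v} = min{c_{av}, c_{bv}} and H = (D−1)/2.

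Until the end of Section 4 we study the rooted problem, with N = {1,…,n}. We may assume that 2 ≤ H ≤ n, that the optimum is finite, and that n exceeds a sufficiently large constant. Our procedures return only feasible trees. Wrong guesses are thus harmless, and an instance with no solution is recognized when no tree of finite cost is returned.

We write Ent for the binary entropy function. For x ≤ 1/2, an n-element set has at most 2^{Ent(x)n} subsets of size at most xn.

### 2.2 Lists and Heights

The *list* of a node v contains the nodes of (N ∪ {0}) \ {v} in nondecreasing order of c_{uv}, with ties broken in a fixed way. Among the optimal trees, fix a tree T that minimizes the sum over v of the position of p(v) in the list of v.

The *height* h(v) is the number of arcs on a longest path of T from v down to a leaf. We set h(0) = +∞.

**Proposition 2.1.** *For every v ∈ N, the parent p(v) is the first node u in the list of v with h(u) > h(v). In particular, if v is a leaf, then all nodes preceding p(v) in its list are leaves.*

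**Proof.** Let p′(v) be the first such node. The heights of the nodes in N lie in {0,…,H−1}, and they increase strictly along p′. Hence p′ defines a feasible tree.

Since h(p(v)) > h(v), the node p′(v) comes no later than p(v) in the list of v. The new tree is therefore optimal as well, and the choice of T forces p′ = p. ♦

### 2.3 The Degrees Determine the Tree

The *degree vector* of T records the number of children of each node, including the root.

**Proposition 2.2.** *The tree T can be reconstructed in polynomial time from its degree vector and the lists. Trees with ℓ leaves have at most $\binom n\ell^2$ different degree vectors.*

**Proof.** Let N_j be the set of nodes of height j. The degree vector identifies N₀. Suppose that we know N₀,…,N_j. By Proposition 2.1, the parent of a node of N_i, for i ≤ j, is the first node in its list outside N₀ ∪ … ∪ N_i. So we know the parents of all these nodes.

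A remaining node of N has height j + 1 exactly when all its children have height at most j. This holds exactly when it has already received the number of children that the degree vector prescribes. We thus obtain N_{j+1} and continue.

For the count, choose the ℓ leaves. The other n − ℓ + 1 nodes have positive numbers of children that sum to n. This leaves $\binom{n-1}{\ell-1}\le\binom n\ell$ possibilities. ♦

**Procedure A.** Enumerate the degree vectors with at most 0.11n leaves. Run the reconstruction on each, and discard it unless it produces a feasible tree. Return the cheapest tree obtained.

Procedure A finds an optimal tree whenever T has at most 0.11n leaves. Since 2·Ent(0.11) < 0.9999, it uses O(2^{0.9999n}) operations.

## 3. Shortest Path Models on Subsets

### 3.1 The Core Model

As in Fuchs et al. (2007), we guess a few nodes that cut the tree into small parts. Set

$$s=\lceil n^{1/10}\rceil,\qquad q=2n/s .$$

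Then s ≤ q and q log n = o(n).

Fix U ⊆ N and a bound H′ ≤ H. A *frame* for (U,H′) consists of a set Z ⊆ U with |Z| ≤ q and, for each z ∈ Z, a level λ(z) ∈ {1,…,H′} and a parent π(z) ∈ U ∪ {0}. We put λ(0) = 0, and we require λ(π(z)) < λ(z) whenever π(z) ∈ Z ∪ {0}. The cost of the frame is the total cost of its arcs (π(z),z). There are 2^{o(n)} frames.

The nodes π(z) outside Z ∪ {0} are the *anchors* of the frame. Each v ∈ U \ Z has the *deadline*

$$b(v)=\min\bigl(\{H'\}\cup\{\lambda(z)-1:\ z\in Z,\ \pi(z)=v\}\bigr).$$

Let X ⊆ U \ Z with |X| ≤ q. An *attachment* of X gives each v ∈ X a level λ(v) ∈ {1,…,b(v)} and a parent in X ∪ Z ∪ {0} of smaller level. Let w(X) be the least total arc cost of an attachment, or +∞ if none exists. Enumeration computes w(X) in 2^{o(n)} operations.

The *core network* of the frame has a node for each subset S of U \ Z. For each nonempty X ⊆ U \ (Z ∪ S) with |X| ≤ q, it has an arc of length w(X) from S to S ∪ X.

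**Proposition 3.1.**

*(i) Suppose S contains all anchors. Then a path of finite length from ∅ to S yields a tree on S ∪ Z of depth at most H′. Its cost is the length of the path plus the cost of the frame.*

*(ii) Let T′ be a tree on I ⊆ U of depth at most H′, and let Z₀ ⊆ I have at most n/s nodes. There is a frame with Z₀ ⊆ Z ⊆ I, whose levels and parents are the depths and parents in T′, such that every component of the forest induced by T′ on I \ Z has fewer than s nodes. If X is a union of these components and |X| ≤ q, then w(X) is at most the cost of the parent arcs of X in T′.*

**Proof.** (i) Combine the frame with cheapest attachments of the sets added along the path. Every node of S ∪ Z receives a level at most H′ and a parent of smaller level. When the parent of a frame node is an anchor, this follows from the anchor's deadline.

(ii) While some node of I has at least s nodes in its current subtree, select a deepest such node and delete that subtree. At most n/s nodes are selected, and removing them and the root from T′ leaves components with fewer than s nodes. Let Z consist of Z₀ and the selected nodes.

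The depths in T′ respect the deadlines, and each node of X has its parent in X ∪ Z ∪ {0}. Hence T′ supplies an attachment of X. ♦

We shall restrict the core network to a family 𝓕 of subsets whose membership is easy to test. Starting at ∅, process the sets reached in order of size, and keep only successors that belong to 𝓕. Each set has 2^{o(n)} successors. So all shortest paths from ∅ in the restricted network are found in |𝓕|·2^{o(n)} operations.

### 3.2 The Situation When Many Leaves Are Known

**Procedure B(Y).** The input is a set Y ⊆ N. For every frame for (N \ Y, H−1), compute the shortest paths from ∅ in the whole core network. For every S that contains the anchors and is at finite distance, take the resulting tree on I = S ∪ Z. Attach each node of N \ I to the first node of I ∪ {0} in its list. Return the cheapest tree obtained.

**Proposition 3.2.** *Procedure B(Y) uses 2^{n−|Y|+o(n)} operations. If Y consists of leaves of T, it returns an optimal tree.*

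**Proof.** Each core network has at most 2^{n−|Y|} nodes, which gives the time bound. Every tree obtained has depth at most H.

Let I be the set of nodes of N that are not leaves of T. Then I ⊆ N \ Y, and T restricts to a tree on I of depth at most H − 1. Take its frame from Proposition 3.1(ii), with Z₀ = ∅. Adding the components one at a time gives a path to I \ Z, a set that contains the anchors. The procedure therefore finds a tree on I that costs no more than the restriction of T. It then attaches each remaining node at no greater cost than T does. ♦

### 3.3 The Situation When Many Parents Are Predicted

A *predictor* is a map t: N → N ∪ {0} with t(v) ≠ v for all v. A *hit* is a leaf v of T with t(v) = p(v). Set

$$\alpha=0.00274 .$$

We show that αn hits give an exponential saving. The idea is that a hit can enter the dynamic program together with its parent. The sets visited then separate unusually few of the pairs {v,t(v)}. Nodes that many others point to need separate treatment, and we place them in the frame.

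Let Z₀ = {u ∈ N : |t⁻¹(u)| > s}, so that |Z₀| ≤ n/s. Consider a frame for (N,H) with Z ⊇ Z₀, and define

$$W=N\setminus Z,\qquad W'=\{v\in W:\ t(v)\notin W\}.$$

Arrange W′ in increasing order and cut it into consecutive blocks of s nodes, the last possibly shorter. Assign *partners* as follows:

i) The partner of v ∈ W \ W′ is t(v).

ii) The partner of v ∈ W′ is the next node in its block. The last node of a block has no partner.

Let Γ be the simple undirected graph on W that joins each node to its partner. It has m ≤ n edges and maximum degree at most s + 2. No component of Γ has more edges than nodes, so each contains at most one cycle.

For S ⊆ W, let cut(S) be the number of edges of Γ with exactly one endpoint in S. Define

$$\mathcal F=\{S\subseteq W:\ m-2\,\mathrm{cut}(S)\ \ge\ \alpha n-6n/s\}.$$

Both Γ and 𝓕 depend only on t and the frame.

**Procedure C(t).** For every frame for (N,H) with Z ⊇ Z₀, find a shortest path from ∅ to W in the core network restricted to 𝓕, if there is one. Return the cheapest of the trees given by Proposition 3.1(i).

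**Proposition 3.3.** *For every predictor t, Procedure C(t) uses at most $2^{(1-5.4\cdot10^{-6})n+o(n)}$ operations.*

**Proof.** It suffices to bound |𝓕| for each frame. Choose S ⊆ W uniformly at random. Put σ_v = 1 for v ∈ S and σ_v = −1 otherwise. Then m − 2·cut(S) is the sum of σ_uσ_v over the edges of Γ.

We have exp(ασ_uσ_v) = (cosh α)(1 + σ_uσ_v tanh α). Expand the product of these factors over all edges and take expectations. Only edge sets in which all degrees are even contribute, and these are the unions of cycles of Γ. The cycles are node-disjoint and have length at least three. Hence

$$\mathbb E\,e^{\alpha(m-2\,\mathrm{cut}(S))}=(\cosh\alpha)^m\prod_{\text{cycles }C}\bigl(1+(\tanh\alpha)^{|C|}\bigr)\le e^{\alpha^2n/2+\alpha^3n/3}.$$

Markov's inequality gives

$$|\mathcal F|\le 2^n\exp\bigl(-(\alpha^2/2-\alpha^3/3)\,n+6\alpha n/s\bigr).$$

Finally, (α²/2 − α³/3)/ln 2 > 5.4·10⁻⁶. ♦

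**Proposition 3.4.** *If t has at least αn hits, then Procedure C(t) returns an optimal tree.*

**Proof.** Take the frame that Proposition 3.1(ii) provides for T and Z₀. Let T[W] be the forest that T induces on W. We construct a path from ∅ to W inside 𝓕, each step of which adds a union of components of T[W].

*Marked edges.* Call a hit *usable* if it lies in W and has a partner. Mark the edge of Γ from each usable hit to its partner.

Two usable hits u and v could mark the same edge only by being each other's partners. If v ∉ W′, then u = p(v) is not a leaf, which is impossible. The same argument applies if u ∉ W′. If both lie in W′, each would follow the other in a block, which is also impossible. So the marked edges are distinct.

There are at most 2n/s nodes in Z and at most 2n/s blocks. The number a of marked edges therefore satisfies

$$a\ge\alpha n-4n/s .$$

*Clusters.* Add the marked edges to T[W], and call the resulting components *clusters*. We claim that a cluster has at most s² nodes.

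An edge marked by a hit outside W′ already belongs to T[W]. A hit in W′ is a leaf whose parent lies outside W, so it is isolated in T[W]. Thus the new edges merely join each maximal run of consecutive usable hits in a block to the node that follows the run. A cluster consequently consists of one component of T[W], with at most s − 1 further nodes joined to each of its nodes. This proves the claim.

Each cluster therefore meets at most s²(s+2) ≤ 3s³ edges of Γ.

*Ordering the clusters.* Give the clusters independent uniform labels from {1,…,s}. Let X_j be the union of the clusters with label j, and let S_j = X₁ ∪ … ∪ X_j.

The size of X_j has mean at most n/s and variance at most ns². By Chebyshev's inequality,

$$\Pr\bigl[\,|X_j|>q\,\bigr]\le s^4/n .$$

A marked edge lies inside a cluster and never contributes to cut(S_j). Any other edge contributes with probability at most 2(j/s)(1 − j/s) ≤ 1/2. So cut(S_j) has mean at most (m − a)/2.

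The contributions of two edges are independent unless the edges meet a common cluster. Each edge shares a cluster with at most 6s³ edges, itself included. So cut(S_j) has variance at most 6ns³, and

$$\Pr\bigl[\,\mathrm{cut}(S_j)>(m-a)/2+n/s\,\bigr]\le 6s^5/n .$$

Summed over j, these probabilities total at most 7s⁶/n < 1. Hence some labeling satisfies, for every j,

$$|X_j|\le q\qquad\text{and}\qquad m-2\,\mathrm{cut}(S_j)\ge a-2n/s\ge\alpha n-6n/s .$$

The empty set also belongs to 𝓕, since m ≥ a. After deleting repetitions, ∅, S₁, …, S_s = W is a path in the restricted network. Each X_j is a union of components of T[W]. By Proposition 3.1(ii), the length of the path plus the cost of the frame is at most the cost of T. ♦

## 4. Combining the Models

It remains to supply a suitable set Y or predictor t when T has many leaves. Set

$$\beta=1.36\cdot10^{-7}.$$

For Q ⊆ N with |Q| ≤ ⌈βn⌉, construct a set Y(Q) as follows. Start with Y = ∅ and scan Q in increasing order. For each v ∈ Q, add to Y the first 40 nodes in the list of v that are not yet in Y. Thus |Y(Q)| = 40|Q|. We discard Q if Y(Q) contains the root.

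For j = 1,…,40, let t_{Q,j}(v) be the j-th node in the list of v that lies outside Y(Q).

**Proposition 4.1.** *Suppose T has more than 0.11n leaves. Then there is a set Q with |Q| ≤ ⌈βn⌉ such that Y(Q) consists of leaves of T and at least one of the following holds:*

*(i) |Y(Q)| ≥ 40βn;*

*(ii) for some j ≤ 40, the predictor t_{Q,j} has at least αn hits.*

**Proof.** Start with Q = Y = ∅, and scan the leaves of T in increasing order. Let v be the current leaf. If at least 40 nodes outside Y precede p(v) in the list of v, put v into Q and add the first 40 of these nodes to Y. Stop as soon as |Q| = ⌈βn⌉.

Throughout the scan Y = Y(Q). By Proposition 2.1, every node added to Y is a leaf. If |Q| reaches ⌈βn⌉, then (i) holds.

Otherwise every leaf is scanned and |Q| < βn. Consider a leaf v ∉ Q. When v was scanned, fewer than 40 nodes outside Y preceded p(v). The set Y only grows, and it never contains p(v), which is not a leaf. Hence p(v) = t_{Q,j}(v) for some j ≤ 40. Some value of j therefore serves at least (0.11 − β)n/40 ≥ αn leaves. ♦

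**Proof of Theorem 1.** Run Procedure A. Then enumerate the sets Q with |Q| ≤ ⌈βn⌉. For each Q that is not discarded, run C(t_{Q,j}) for j = 1,…,40. If |Y(Q)| ≥ 40βn, also run B(Y(Q)). Return the cheapest tree found.

If T has at most 0.11n leaves, Procedure A finds an optimal tree. Otherwise one of the other calls does, by Propositions 4.1, 3.2 and 3.4.

The number of sets Q is 2^{Ent(β)n+o(n)}, and

$$\mathrm{Ent}(\beta)\le\beta\log_2(e/\beta)<3.3\cdot10^{-6}.$$

Table I collects the bounds. An entry x stands for at most 2^{xn+o(n)}.

**Table I. Exponents of the Three Procedures**

| Procedure | Number of calls | Work per call | Total |
|---|---|---|---|
| A | 0 | 0.9999 | 0.9999 |
| B | 3.3·10⁻⁶ | 1 − 5.44·10⁻⁶ | 1 − 2.14·10⁻⁶ |
| C | 3.3·10⁻⁶ | 1 − 5.4·10⁻⁶ | 1 − 2.1·10⁻⁶ |

Trying all central nodes or edges adds a polynomial factor. Both the rooted problem and the DMST therefore take O(γⁿ) operations, where

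$$\gamma=2^{\,1-2\cdot10^{-6}}<1.999998 .\qquad ♦$$

## 5. The Situation When D Is Close to n

From now on n = |V| again. Proposition 2.2 yields polynomially solvable cases at the opposite end of the range from D = 2 and D = 3.

**Proposition 5.1.** *For 2 ≤ D ≤ n − 1 and arbitrary real costs, the DMST can be solved in polynomial space with*

$$n^{O(1)}\sum_{\ell\le n-D+2}\binom n\ell^2$$

*operations. This bound is polynomial when n − D is bounded, and it is 2^{o(n)} when n − D = o(n).*

**Proof.** Add η2^i to the cost of the i-th edge, for a sufficiently small η > 0. Distinct spanning trees now have distinct costs, and the unique optimal tree T is also optimal for the original costs. The algorithm needs only the resulting order of the edges, which is the original order with ties broken by index.

Suppose that T is not the unconstrained minimum spanning tree. Then exchanging one edge gives a cheaper spanning tree T′, which must have diameter at least D + 1. A longest path of T′ has at least D interior nodes, so T′ has at most n − D leaves. Undoing the exchange lowers the degrees of at most two nodes. Hence T has at most n − D + 2 leaves.

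For a suitable central node or edge, T corresponds to the unique optimum of the rooted problem of Section 2.1. Every leaf of that rooted tree is a leaf of T. It therefore suffices to examine the minimum spanning tree and, for every center, the trees reconstructed by Proposition 2.2 from degree vectors with at most n − D + 2 leaves. We return the cheapest one of diameter at most D. ♦

## 6. Steiner Trees with Diameter Constraints

Let the costs be nonnegative, and let k = |R|. Deleting leaves outside R never increases the cost. It is therefore immaterial whether the bound D applies to all paths or only to paths between nodes of R.

**Proposition 6.1.** *The Steiner version with nonnegative costs can be solved in 2^{k+o(n)} operations.*

**Proof.** Try every central node or edge as in Section 2.1, whether or not it belongs to R. Then try every frame for (N,H). Let R′ consist of the anchors and the required nodes in N \ Z, so that |R′| ≤ k + q.

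Form a network on the subsets S of R′. For every X ⊆ N \ Z with |X| ≤ q that contains a node of R′ \ S, include an arc of length w(X) from S to S ∪ (X ∩ R′). A shortest path from ∅ to R′ can be found in 2^{k+o(n)} operations.

The sets X along a path may overlap. Give each node in their union the level and parent from an attachment in which its level is smallest. Levels still decrease strictly toward the root, and all anchors meet their deadlines. Together with the frame, this gives a tree of depth at most H that contains the required nodes. Since costs are nonnegative, it costs at most the length of the path plus the cost of the frame.

Conversely, apply Proposition 3.1(ii) to an optimal tree, with Z₀ = ∅. Add its components one at a time, omitting any that miss R′. This gives a path to R′ whose length, together with the cost of the frame, is at most the optimum. ♦

**Proof of Theorem 2.** Let x = 1.2·10⁻⁶. If n − k ≥ xn, Proposition 6.1 solves the problem in 2^{(1−x)n+o(n)} operations.

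Otherwise, for every A ⊆ V \ R, apply Theorem 1 to the subgraph induced by R ∪ A. Up to a constant factor, the total work is

$$\sum_{j}\binom{n-k}{j}\gamma^{k+j}=\gamma^k(1+\gamma)^{n-k}\le\gamma^n(3/\gamma)^{xn}.$$

Since log₂(3/γ) < 0.59, this is at most $2^{(1-1.29\cdot10^{-6})n}$. In both cases the work is $O(2^{(1-1.1\cdot10^{-6})n})$, which is O(1.999999ⁿ). ♦

## 7. Conclusions

We have shown that diameter-constrained spanning trees, and Steiner trees with nonnegative costs, can be found exactly while visiting an exponentially small fraction of the node subsets. Rooting the tree at its center makes each node choose the cheapest parent of greater height. If the tree has few leaves, this rule makes enumeration fast. If it has many, then either their lists reveal further leaves, or their parents stand near the front of the lists once the revealed leaves are removed. Either outcome shortens the dynamic program.

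We have not optimized the constants, and the algorithms do not compete with integer programming in practice. Three questions remain open here. Is a substantially smaller base possible? Can a base below 2 be achieved in polynomial space? Does the result extend to hop bounds that vary from node to node? Our proof needs a common bound, because Procedure B attaches all leaves in one final step.
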